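# A Short Proof of Strict Ascent for the Modified Supergradient Method

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the theorem of Gasimov and Rubinov that the modified supergradient method strictly increases the dual function at each nonoptimal iterate, provided that the augmenting function majorizes the absolute value and both step-size parameters are positive. The proof takes a convex combination of two pointwise inequalities. It needs a minimizer of the augmented Lagrangian at the current iterate only, and it gives an explicit lower bound for the increase. We also prove convergence of the dual values when the step-sizes have a divergent sum, and treat problems with an inequality constraint.

**Key words:** Augmented Lagrangians, Strict ascent, Supergradient method

## 1. Introduction

A step along a supergradient need not increase a nonsmooth concave function. For the dual function of the sharp augmented Lagrangian, Gasimov [4] obtained strict ascent by adding an extra increment to the penalty parameter. Gasimov and Rubinov [5, Theorem 8.2] proved the same property, together with an upper bound for the increase, for problems with a single equality constraint and augmenting functions with $\sigma(0)=0$ and $\sigma(z)\geqslant|z|$. For later developments of the method see [1, 2] and references therein.

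The proof in [5] rests on a preliminary theorem, which supplies a supergradient and an optimality test. It introduces an auxiliary dual point, chooses a minimizer of the Lagrangian at that point, and argues separately according to whether this minimizer is feasible. Accordingly, the Lagrangian is assumed to attain its minimum at every dual point. The same assumption and a similar division into cases appear in the recent monotonicity result [6, Theorem 2.1(b)].

Here we use the hypothesis of nonoptimality directly. It says that some dual point is better than the current one. We show that the new Lagrangian lies above a convex combination of the current Lagrangian and the better one, and the theorem follows on taking infima. The preliminary theorem, the second minimizer and the division into cases all disappear. We know of no earlier proof along these lines.

The ingredients have precedents. Inequality (3.4) below is the estimate behind [5, (8.8)–(8.10)]. Bounds of the type (3.3) are used by Dolgopolik [3, Proposition 5] to compare sharp Lagrangians with penalty functions. The way we combine them is modelled on the familiar proof that a local maximum of a concave function is global.

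Section 3 contains the whole proof of the theorem. Sections 4 and 5 are supplements, which give short proofs of the accompanying results of [5] on convergence and on inequality constraints. No result from the literature is used in any proof.

## 2. Preliminaries

Let $X$ be a nonempty set and let $f,f_1:X\to\mathbb R$. We study the problem

$$P^e(f,f_1):\qquad \text{minimize } f(x)\ \text{ subject to } x\in X,\ f_1(x)=0.$$

Throughout the paper, $\sigma$ is a real function such that

$$\sigma(0)=0,\qquad \sigma(z)\geqslant|z|\quad\text{for } z\in f_1(X). \tag{2.1}$$

We write $p(x)=\sigma(f_1(x))$, so that $|f_1|\leqslant p$. For $\omega=(y,r)$ in the set $\Omega=\{(y,r):y+r\geqslant0\}$, the augmented Lagrangian and the dual function are

$$l^e(x,\omega)=f(x)+yf_1(x)+rp(x),\qquad q^e(\omega)=\inf_{x\in X}l^e(x,\omega).$$

The dual problem is

$$(D^e)\qquad \text{maximize } q^e(\omega)\ \text{ subject to } \omega\in\Omega.$$

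Let $Q(\omega)$ be the set, possibly empty, of minimizers of $l^e(\cdot,\omega)$ over $X$. We always have $q^e(\omega)<+\infty$, and $q^e(\omega)$ is finite when $Q(\omega)\ne\emptyset$.

## 3. Strict Ascent of the Supergradient Method

We first recall the method of [5].

ALGORITHM 3.1. *Initialization Step.* Choose $\omega_0\in\Omega$ and set $k=0$.

*Main Step.*

(1) For the current point $\omega_k=(y_k,r_k)$, find $x_k\in Q(\omega_k)$. Stop if $f_1(x_k)=0$.

(2) Choose $s_k>0$ and $\varepsilon_k>0$, and put

$$y_{k+1}=y_k+s_kf_1(x_k),\qquad r_{k+1}=r_k+(s_k+\varepsilon_k)p(x_k). \tag{3.1}$$

Increase $k$ by one and return to (1).

The iterates stay in $\Omega$, because $r_{k+1}-r_k\geqslant|y_{k+1}-y_k|$.

THEOREM 3.1. *Let* (2.1) *hold. Suppose that $\omega_k\in\Omega$ does not solve $(D^e)$ and that $x_k\in Q(\omega_k)$. Then, for all $s_k>0$ and $\varepsilon_k>0$, the point $\omega_{k+1}$ given by* (3.1) *satisfies*

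$$0<q^e(\omega_{k+1})-q^e(\omega_k)\leqslant s_k[f_1(x_k)]^2+(s_k+\varepsilon_k)[\sigma(f_1(x_k))]^2. \tag{3.2}$$

*Proof.* Take $\omega=(y,r)\in\Omega$ with $\Delta:=q^e(\omega)-q^e(\omega_k)>0$, and let $d=|y-y_k|+|r-r_k|>0$. Since $|f_1|\leqslant p$, for every $x\in X$ we have

$$l^e(x,\omega)-l^e(x,\omega_k)=(y-y_k)f_1(x)+(r-r_k)p(x)\leqslant d\,p(x), \tag{3.3}$$

$$l^e(x,\omega_{k+1})-l^e(x,\omega_k)=s_kf_1(x_k)f_1(x)+(s_k+\varepsilon_k)p(x_k)p(x)\geqslant\varepsilon_kp(x_k)\,p(x). \tag{3.4}$$

Put $x=x_k$, and recall that $l^e(x_k,\cdot)\geqslant q^e$ with equality at $\omega_k$. Then the identity in (3.4) gives the upper bound in (3.2), and (3.3) gives $p(x_k)\geqslant\Delta/d>0$.

Hence $t:=\min(1,\varepsilon_kp(x_k)/d)$ lies in $(0,1]$. By (3.4) and (3.3), for every $x\in X$,

$$l^e(x,\omega_{k+1})\geqslant l^e(x,\omega_k)+t\,d\,p(x)\geqslant(1-t)\,l^e(x,\omega_k)+t\,l^e(x,\omega)\geqslant q^e(\omega_k)+t\Delta.$$

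Taking the infimum over $x$, we obtain $q^e(\omega_{k+1})-q^e(\omega_k)\geqslant t\Delta>0$. □

REMARK 3.1. Theorem 3.1 contains Theorem 8.2 of [5], in whose statement the labels (7.1) and (7.5) are to be read as (8.1) and (8.5). The conclusion is the same. We have not used the assumptions made there that $|f_1|\leqslant1$ and that $Q(\omega)\neq\emptyset$ for all $\omega\in\Omega$.

REMARK 3.2. The proof also applies to several constraints, that is, to $f_1:X\to\mathbb R^m$ with $\|f_1\|\leqslant p$ and $\Omega=\mathbb R^m\times\mathbb R_+$. Products of vectors are then read as inner products, and their absolute values as Euclidean norms. The inequalities in (3.3) and (3.4) follow from the Cauchy–Schwarz inequality.

The same argument measures the increase.

COROLLARY 3.1. *Under the assumptions of Theorem* 3.1, *let $\omega=(y,r)\in\Omega$ be any point with $\Delta=q^e(\omega)-q^e(\omega_k)>0$, and let $d=|y-y_k|+|r-r_k|$. Then*

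$$q^e(\omega_{k+1})-q^e(\omega_k)\geqslant\min\left(\Delta,\ \varepsilon_k\Delta^2/d^2\right). \tag{3.5}$$

*Proof.* The increase is at least $t\Delta$, and $p(x_k)\geqslant\Delta/d$ gives $t\geqslant\min(1,\varepsilon_k\Delta/d^2)$. □

EXAMPLE 3.1. Let $X=\{-1,0,1\}$, $f(x)=-|x|$, $f_1(x)=x$ and $\sigma(z)=|z|$. Then $q^e(y,r)=\min(0,r-|y|-1)$. Take $\omega_0=(0,0)$, $x_0=1$ and $\omega=(0,1)$, so that $\Delta=d=1$. We get $\omega_1=(s_0,s_0+\varepsilon_0)$, and the increase is $\min(1,\varepsilon_0)$. Thus equality holds in (3.5) for all positive $s_0$ and $\varepsilon_0$. With $\varepsilon_0=0$ there would be no increase.

## 4. Convergence of the Dual Values

Let $q_k=q^e(\omega_k)$ and $\bar q=\sup_{\omega\in\Omega}q^e(\omega)$. We saw above that $p(x_k)>0$ whenever $q_k<\bar q$. Hence, if the algorithm stops with $f_1(x_k)=0$, then $q_k=\bar q$.

We now consider infinite sequences. Condition (1) below is the classical divergent series condition. Case (2) contains Theorem 8.4 of [5], which is stated there without proof, with a reference to a similar proof in [4]. Convergence results for other step-size rules can be found in [1, 2].

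THEOREM 4.1. *Let* (2.1) *hold and let Algorithm* 3.1 *generate an infinite sequence. Then $q_k\to\bar q$ in each of the following cases:*

(1) $\sum_k s_k=+\infty$;

(2) *$\bar q$ is finite, $p$ is bounded (for instance, $|f_1|\leqslant1$ and $\sigma$ is continuous on $[-1,1]$), and*

$$s_k=\frac{\bar q-q_k}{[f_1(x_k)]^2+4[p(x_k)]^2}.$$

*Proof.* Inequality (3.4) holds at every step, so $(q_k)$ is nondecreasing. Suppose that its limit is less than $\bar q$. Then there are $\omega=(y,r)\in\Omega$ and $\eta>0$ such that $q^e(\omega)-q_k\geqslant\eta$ for all $k$. In case (2) this keeps $s_k$ bounded away from zero, so $\sum_k s_k=+\infty$ in both cases. Put

$$a_k^\pm=p(x_k)\pm f_1(x_k),\qquad b_k^\pm=(r-r_k)\pm(y-y_k).$$

By (3.1) we have $0\leqslant s_ka_k^\pm\leqslant b_k^\pm-b_{k+1}^\pm$. Moreover,

$$2\eta\leqslant2\big(l^e(x_k,\omega)-l^e(x_k,\omega_k)\big)=a_k^+b_k^++a_k^-b_k^-. \tag{4.1}$$

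Fix one of the two signs and omit it from the notation. The sequence $(b_k)$ is nonincreasing. If $b_N\leqslant0$ for some $N$, then $s_ka_kb_k\leqslant0$ for all $k\geqslant N$. Otherwise, for all $n$,

$$\sum_{k=0}^ns_ka_kb_k\leqslant b_0\sum_{k=0}^n(b_k-b_{k+1})\leqslant b_0^2.$$

Either way, the partial sums of $\sum_k s_ka_kb_k$ are bounded above. Multiplying (4.1) by $s_k$ and summing, we obtain $\sum_ks_k<+\infty$, a contradiction. □

REMARK 4.1. Theorem 8.3 of [5], also stated without proof, asserts that the distance to every dual solution decreases at a nonoptimal iterate whenever

$$0<\varepsilon_k<s_k<\frac{2(\bar q-q_k)}{[f_1(x_k)]^2+4[p(x_k)]^2}.$$

We have not used this assertion, and it fails as stated. Let $X=\{0,1\}$, $f(x)=-3x$, $f_1(x)=x$ and $\sigma(z)=|z|$. Then $q^e(y,r)=\min(0,y+r-3)$, so $(3,0)$ is a dual solution. For $\omega_0=(0,2)$ we have $x_0=1$, and the bound on $s_0$ is $0.4$. The choice $s_0=0.2$, $\varepsilon_0=0.1$ gives $\omega_1=(0.2,2.3)$. The squared Euclidean distance to $(3,0)$ grows from $13$ to $13.13$.

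## 5. Problems with an Inequality Constraint

We turn to the minimization of $f$ subject to $f_1(x)\leqslant0$. Let $X_0=\{x\in X:f_1(x)\leqslant0\}$ and $X_1=X\setminus X_0$, and assume that $M=\inf_{x\in X_0}f(x)>-\infty$. Two Lagrangians for this problem are studied in [5], each with its own parameter set $\Omega'$.

(a) For $\sigma(z)=|z|$ and $\Omega'=\Omega$, the sharp Lagrangian is

$$L(x,\omega)=\inf_{z+f_1(x)\leqslant0}\big(f(x)-yz+r|z|\big).$$

(b) For $\sigma$ satisfying (2.1) and $\Omega'=\{(y,r):r\geqslant|y|\}$, the nonlinear Lagrangian $L(x,\omega)$ equals $l^e(x,\omega)$ on $X_1$ and $f(x)$ on $X_0$.

In both cases let $q(\omega)=\inf_{x\in X}L(x,\omega)$. Propositions 5.1 and 6.1 of [5] can be proved together.

PROPOSITION 5.1. *In cases* (a) *and* (b), *$q(\omega)=\min(M,q^e(\omega))$ for all $\omega\in\Omega'$.*

*Proof.* It suffices to show that $L=l^e$ on $X_1$ and $L=\min(f,l^e)$ on $X_0$, and then to take the infimum over $X$. In case (b) this holds because $r\geqslant|y|$ implies $l^e\geqslant f$.

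In case (a) we have $L(x,\omega)=f(x)+\inf_{w\geqslant f_1(x)}\varphi(w)$, where $\varphi(w)=yw+r|w|$. The function $\varphi$ is linear on $(-\infty,0]$ and nondecreasing on $[0,+\infty)$. So the infimum is $\varphi(f_1(x))$ for $x\in X_1$, and $\min(0,\varphi(f_1(x)))$ for $x\in X_0$. □

We can now recover the strict ascent described in [5, Remark 8.5].

COROLLARY 5.1. *In case* (a) *or* (b), *suppose that $\omega_k\in\Omega'$ does not maximize $q$ over $\Omega'$. Let $x_k\in Q(\omega_k)$, and let $\omega_{k+1}$ be given by* (3.1) *with $s_k,\varepsilon_k>0$. Then $\omega_{k+1}\in\Omega'$, and* (3.2) *holds with $q$ in place of $q^e$.*

*Proof.* The inclusion follows from $r_{k+1}-r_k\geqslant|y_{k+1}-y_k|$. Take $\omega\in\Omega'$ with $q(\omega)>q(\omega_k)$. By Proposition 5.1, $q^e(\omega_k)<M$ and $q^e(\omega_k)<q^e(\omega)$, so Theorem 3.1 applies. It remains to note that

$$q(\omega_{k+1})-q(\omega_k)=\min\big(M-q^e(\omega_k),\ q^e(\omega_{k+1})-q^e(\omega_k)\big).\qquad\square$$
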